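# Computing the Sliced Figalli–Gigli Kernel in Subquadratic Time: a lattice-point approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Figalli–Gigli distance $\mathrm{SFG}_p$ of Janthial and Lacombe (2026) compares persistence diagrams along geodesics issued from the diagonal, after giving each point a mass inversely proportional to its persistence. Its authors evaluate it in quadratic time and regard this as essentially optimal.

We show that the quadratic cost can be avoided for every rational $p\ge1$. For diagrams with $N$ points, we compute $\mathrm{SFG}_p$ deterministically in time $N^{7/4}$, up to factors polynomial in $\log N$ and in the number of digits. The particular form of the masses matters: with arbitrary masses the problem is 3SUM-hard for every $p>1$, and so is the Sliced Wasserstein distance. For $p=1$ we give an exact algorithm using $O(N^{3/2}\sqrt{\log N})$ operations. It also computes the continuous variant of $\mathrm{SFG}_1$, previously cubic, and the $L^1$ distance between persistence landscapes, previously quadratic. Finally, an exponent below $3/2$, for any $p$, would give a truly subcubic algorithm for exact-weight paths on four vertices.

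## 1 Introduction

Persistence diagrams summarize the topology of data by multisets of points in a half-plane. Their natural metrics are partial transport distances (Figalli and Gigli, 2010; Divol and Lacombe, 2021), which are costly to evaluate and are not Hilbertian. Slicing replaces the planar transport problem by a family of one-dimensional ones. It was brought to persistence diagrams by Carrière et al. (2017), whose Sliced Wasserstein distance $\mathrm{SW}$ defines a positive definite kernel.

Janthial and Lacombe (2026) slice along the geodesics issued from the diagonal instead. To obtain a finite distance on all persistence measures, they divide the mass of each point by its distance to the diagonal. Two diagrams with $N$ points in total have $O(N)$ distinct slices, and treating these one at a time takes $O(N^2)$ operations. The authors describe this as essentially optimal, because any point of one diagram may be matched with any point of the other.

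Consecutive slices differ by a single atom, so one may hope to reuse work. However, inserting an atom shifts the whole monotone matching behind it, and with unequal masses the shifted matching can be very irregular. This leads to our question: *do the renormalized masses have enough structure to compute the distance without going through its matchings?*

**Contributions.** They do. The mass of a point is a decreasing function of its position on the geodesic, so the cumulated masses of each slice form a *convex sequence*. The optimal matching then follows the lattice points near a curve whose direction varies slowly. Combining Diophantine approximation with fast convolution, we obtain the exponent $7/4$ for all $p$ (Theorem 2, our main result). A simpler argument gives $3/2$ when $p=1$ (Theorem 1). We complement these algorithms with reductions. In the table, logarithmic factors are omitted.

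| Quantity | Previous bound | This work | Time $N^a$ would solve |
|---|---|---|---|
| $\mathrm{SFG}_1$ | $N^2$ | $N^{3/2}$ | Exact 4-Path in $n^{2a}$ |
| $\mathrm{SFG}_p$, $p>1$ | $N^2$ | $N^{7/4}$ | Exact 4-Path in $n^{2a}$ |
| continuous variant $\widehat{\mathrm{SFG}}_1$ | $N^3$ | $N^{3/2}$ | Exact 4-Path in $n^{2a}$ |
| $L^1$ landscape distance | $N^2$ | $N^{3/2}$ | |
| $\mathrm{SFG}_p$ with arbitrary masses, $p>1$ | $N^2$ | | 3SUM in $n^a$ |
| $\mathrm{SW}$ | $N^2$ | | 3SUM in $n^a$ |

In particular, at high precision the Sliced Figalli–Gigli kernel with $p=1$ is polynomially cheaper than the Sliced Wasserstein kernel, unless 3SUM can be solved in time $n^{3/2+o(1)}$.

**Outline.** Section 2 fixes notation and discusses earlier work. Section 3 contains the algorithms and Section 4 the reductions.

## 2 Background

### 2.1 Sliced distances between finite diagrams

We call a point $(b,d)$ with $b<d$ a *bar*. Its *length* is $\ell=d-b$, and it is *alive* at the times $t\in[b,d)$. A *weighted diagram* is a finite family of bars with weights $w>0$. It is *normalized* if $w=1/\ell$ for every bar.

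Let $F_\mu(t,s)$ be the total weight of the bars of $\mu$ that are alive at time $t$ and longer than $s$. Set $F_\mu^{-1}(t,m)=\sup\{s>0:F_\mu(t,s)>m\}$, with $\sup\emptyset=0$, and
$$S_p(\mu,\nu)=\int_{\mathbb R}\int_0^\infty\bigl|F_\mu^{-1}(t,m)-F_\nu^{-1}(t,m)\bigr|^p\,dm\,dt .$$

The projection of Janthial and Lacombe (2026, Section 3) onto the geodesic with parameter $t$ places a living bar at distance $\ell/\sqrt2$ from the diagonal, with mass $\sqrt2/\ell$. It sends the other bars to the diagonal. They prove that the Figalli–Gigli distance on a half-line is the $L^p$ distance between decreasing quantile functions. Hence, for normalized diagrams, $\mathrm{SFG}_p^p$ equals $S_p$ up to a factor depending only on $p$.

Define $\widehat S_1$ in the same way, with "longer than $s$" replaced by $\min(t-b,d-t)>s$. For normalized diagrams, this is a constant multiple of the continuous variant $\widehat{\mathrm{SFG}}_1$ from their appendix. For unit weights, it is the $L^1$ distance between persistence landscapes (Bubenik, 2015).

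We will often write
$$|x-y|^p=x^p+y^p-\kappa(x,y),\tag{1}$$
which defines a function $\kappa$ that vanishes when $x=0$ or $y=0$.

### 2.2 Model of computation

The exponent $p\ge1$ is a fixed rational number, and $N\ge2$ is the total number of bars. Inputs are rationals whose numerators and denominators have at most $B$ bits, where $B\ge\log_2N$. To *compute* a quantity means to find it within an additive error $2^{-B}$. The notation $\widetilde O$ hides factors polynomial in $B$. Computing $S_p$ and computing $\mathrm{SFG}_p$ are thus equivalent tasks.

Our reductions start from two problems on integers of size $n^{O(1)}$.

- **3SUM.** Given three sets of $n$ positive integers $\{\alpha_i\},\{\beta_j\},\{\gamma_k\}$, decide whether $\alpha_i+\gamma_k=\beta_j$ for some $i,j,k$.
- **Exact 4-Path.** Given $n\times n$ integer matrices $U,V,W$, decide whether $U_{ij}+V_{jk}+W_{kl}=0$ for some $i,j,k,l$.

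Exact Triangle is the second problem with the constraint $l=i$. It reduces to Exact 4-Path by adding $Ai$ to $U_{ij}$ and $-Al$ to $W_{kl}$, for a large integer $A$.

### 2.3 Related works

**Algorithms for diagrams.** The exact algorithms of Janthial and Lacombe (2026, Section 4.1) take $O(N^2)$ operations for $\mathrm{SFG}_p$ and $O(N^3)$ for its continuous variant. Carrière et al. (2017) compute $\mathrm{SW}$ in $O(N^2\log N)$ operations. Bubenik and Dłotko (2017) compare landscapes by constructing them, which takes quadratic time in the worst case.

**Fine-grained complexity.** Reductions from 3SUM to geometric problems go back to Gajentaan and Overmars (1995). Abboud and Lewi (2013) solve Exact 4-Path in near-cubic time and reduce Exact Triangle and 5SUM to it. Several classical hardness hypotheses were recently refuted. Alman and Vassilevska Williams (2026) solve 3SUM in time $O(n^{1.9992})$ and Exact Triangle in time $O(n^{2.9983})$, and Chan et al. (2026) improve on meet-in-the-middle for $k$-SUM with $k$ odd. We therefore state our reductions as implications between exponents. Our algorithms do not use these advances.

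**Techniques.** We borrow several ideas. Theorem 1 is a square-root decomposition of the kind used by Overmars and Yap (1991). Balancing convolution against explicit enumeration comes from string matching (Abrahamson, 1987), and was applied to structured 3SUM instances by Chan and Lewenstein (2015). They assume clustering, or monotonicity in a small universe, whereas we assume convexity and allow any polynomial universe. Listing lattice points near a curve by local linear approximation is classical in number theory (see Elkies, 2000). Lemma 4 uses the separation of variables behind the fast multipole method (Greengard and Rokhlin, 1987).

## 3 Subquadratic computation of the Sliced Figalli–Gigli distance

### 3.1 The case $p=1$

**Theorem 1.** *For arbitrary weighted diagrams, $S_1$ and $\widehat S_1$ can be evaluated exactly with $O(N^{3/2}\sqrt{\log N})$ arithmetic operations and comparisons, storing $O(N)$ numbers.*

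We first express both quantities through rectangles.

**Lemma 1.** *Give the sign $+$ to the bars of $\mu$ and the sign $-$ to those of $\nu$. Then*
$$S_1=\Bigl\|\sum\pm w\,\mathbf 1_{(b,d)\times(0,\ell)}\Bigr\|_{L^1(\mathbb R^2)},\qquad \widehat S_1=\frac14\Bigl\|\sum\pm w\,\mathbf 1_{(b,d)^2}\Bigr\|_{L^1(\mathbb R^2)} .$$

*Proof.* For fixed $t$, the integrals $\int|F_\mu^{-1}-F_\nu^{-1}|\,dm$ and $\int|F_\mu-F_\nu|\,ds$ measure the same area. This gives the first formula.

For the second, put $(u,v)=(t-s,t+s)$, so that $du\,dv=2\,dt\,ds$. When $s>0$, the condition $\min(t-b,d-t)>s$ says that $(u,v)\in(b,d)^2$. Extending the integral from $\{u<v\}$ to the plane by symmetry gives the other factor $1/2$. ∎

*Proof of Theorem 1.* Let $G$ be a linear combination of indicators of $N$ axis-parallel rectangles. Sort the $2N$ ordinates of their horizontal sides, breaking ties arbitrarily. Consecutive ordinates bound *rows* of heights $h_k\ge0$, and each rectangle covers an interval of rows. Group the rows into *bands* of at most $g=\lceil\sqrt{N\log N}\rceil$ consecutive rows. For a given band, all but at most $g$ rectangles cover either all of its rows or none.

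Sweep the band from left to right. Store the value of $G$ on row $k$ as $c+a_k$, where $c$ collects the rectangles covering the whole band. Keep the $a_k$ sorted, together with the prefix sums of $h_k$ and $h_ka_k$ in that order. One binary search then gives $\sum_kh_k|c+a_k|$, which we multiply by the distance to the next vertical side.

A side of a rectangle covering the whole band changes only $c$. A side of a rectangle covering part of it adds a constant to some of the $a_k$. We restore the order in $O(g)$ operations by merging the changed and unchanged sublists. A band thus costs $O(N\log N+g^2)$, and there are $O(N/g)$ bands. ∎

### 3.2 General exponents

When $p>1$, the cost of a slice is no longer an integral of a function of $F_\mu-F_\nu$. It depends on how the two sequences of cumulated masses interleave. We prove the following.

**Theorem 2.** *For every rational $p\ge1$, a deterministic algorithm computes $S_p$ between normalized diagrams, and hence $\mathrm{SFG}_p$, in time $\widetilde O(N^{7/4})$.*

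Over a short period of time, each slice consists of a few rigid groups of atoms sliding along the mass axis. We first treat two such groups, then sum over the pairs of groups that meet.

#### 3.2.1 Three-term sums over convex sequences

In the next three lemmas, all data are rationals with a common denominator and have $B^{O(1)}$ bits. A *box* is a product of two intervals of indices. The first lemma is the usual Whitney decomposition.

**Lemma 2.** *Let $(X_i)_{0\le i<n}$ and $(Y_j)_{0\le j<n'}$ be positive monotone sequences. In time $\widetilde O(n+n')$, one can partition the pairs $(i,j)$ into boxes so that each index occurs in $\widetilde O(1)$ boxes, and each box is of one of two kinds:*

- *flat: all its $X_i$ and $Y_j$ are equal;*
- *separated at some scale $\rho>0$: its $X_i$ lie in an interval of length $\rho$, its $Y_j$ lie in another, and the distance between these intervals is $\rho$ or $2\rho$.*

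*Proof.* Clear denominators. Group the pairs with $X_i=Y_j$ by their common value. For any other pair, take the largest power of two $\rho\ge1/2$ for which the half-open dyadic intervals of length $\rho$ containing $X_i$ and $Y_j$ are neither equal nor adjacent. Their parents are equal or adjacent, so their distance is $\rho$ or $2\rho$. Group the pairs by these two intervals. Each group is a box by monotonicity. There are $\widetilde O(1)$ scales, and at each scale an interval has at most four partners. A scan at each scale finds the boxes. ∎

Consequently, a time bound that is linear in $(n,n')$ survives summation over the boxes.

**Lemma 3.** *Let $g\ge1$ be an integer and let $1\le r\le2\sqrt g$. Let $(\alpha_i)_{0\le i<n}$ and $(\beta_j)_{0\le j<n'}$ have nondecreasing gaps satisfying*
$$\alpha_{i+1}-\alpha_i\in[r,\,r(1+1/g)],\qquad \beta_{j+1}-\beta_j\in[1,\,1+1/g].$$
*Let $H(y)=\sum_{l=1}^m\tau_l|y-\gamma_l|$ be given with the $\gamma_l$ sorted and with the prefix sums of $\tau_l$ and $\tau_l\gamma_l$. Then, for any coefficients $u_i,v_j$, the sum*
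$$\sum_{i,j}u_iv_j\,H(\beta_j-\alpha_i)$$
*can be evaluated exactly in time $\widetilde O\bigl((rn+n')(\sqrt g/r+m/\sqrt g)\bigr)$.*

*Proof.* Put $\sigma=rn+n'$ and $Q=\lceil\sqrt g/r\rceil$, so that $\sqrt g\le rQ\le3\sqrt g$. We must reach the time bound
$$\widetilde O\bigl(\sigma Q+m\sigma/(rQ)\bigr).\tag{2}$$
By binary search, we can evaluate $H$ in time $\widetilde O(1)$. In the same time we can test whether an interval contains some $\gamma_l$ and, if it does not, find the affine expression of $H$ on it.

**First step: a rational direction.** Dirichlet's approximation theorem gives coprime integers $q,e$ with $1\le q\le Q$ and $|qr-e|\le1/(Q+1)$. We find them by trying every $q$. Since $qr\ge1$, we have $qr/2\le e\le2qr$. Set
$$X_i=q(\alpha_{i+1}-\alpha_i),\qquad Y_j=e(\beta_{j+1}-\beta_j).$$
At the last index we repeat the previous gap, or use the gap $r$, respectively $1$, if there is only one index. These sequences are monotone, and
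$$|X_i-Y_j|\le 1/Q+2Qr/g\le19/Q .$$

Apply Lemma 2. As (2) is linear in $(n,n')$, it suffices to treat one box. We renumber its indices from $0$, and let $n,n',\sigma$ refer to this box.

Write $f(i,j)=\beta_j-\alpha_i$ and $k(i,j)=qj-ei$. We call the level sets of $k$ *lines*. They are arithmetic progressions with step $(q,e)$. With
$$\theta=\frac{X_0}{qe}\ge\frac1{2q},\qquad\varphi_i=\alpha_i-\alpha_0-\theta ei,\qquad\psi_j=\beta_j-\beta_0-\theta qj,$$
we have
$$f(i,j)=f(0,0)+\theta k(i,j)+\psi_j-\varphi_i .$$

In a flat box, $\varphi=\psi=0$, so $f$ is constant on each line. One convolution of length $O(en+qn')=O(\sigma Q)$ gives $\sum u_iv_j$ on every line, and we are done.

Suppose from now on that the box is separated at scale $\rho$. Then $\rho\le19/Q$, and all $X_i,Y_j$ are within $4\rho$ of $X_0$. Setting $\lambda=n/q+n'/e$, we get
$$|\varphi_i|+|\psi_j|\le4\rho\lambda,\qquad q\lambda\le2\sigma/r.\tag{3}$$
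Moreover, $f(i+q,j+e)-f(i,j)$ is an average of values of $Y$ minus an average of values of $X$. Therefore *$f$ is monotone along each line, with increments of absolute value at least $\rho$.*

**Second step: compression.** If $\rho\lambda$ is much smaller than $\theta$, the values of $f$ form narrow clusters, one for each line. We remove the empty space between them. Let $\theta'=\min(\theta,9\rho\lambda)$ and
$$\alpha_i'=\theta'ei+\varphi_i,\qquad\beta'_j=\theta'qj+\psi_j,\qquad f'(i,j)=\beta_j'-\alpha_i'=\theta'k(i,j)+\psi_j-\varphi_i .$$
Define a strictly increasing function $\Psi:\mathbb R\to\mathbb R$ by
$$\Psi(\theta'k+y)=f(0,0)+\theta k+y\qquad(k\in\mathbb Z,\ -\theta'/2\le y<\theta'/2).$$
Then $f=\Psi\circ f'$. Indeed, if $\theta'=\theta$ then $\Psi$ is a translation, and otherwise (3) gives $|\psi_j-\varphi_i|<\theta'/2$. Along lines, $f'$ has the same increments as $f$.

Put $D=1+\sigma/(rQ)$. From $\theta\ge1/(2q)$, $\rho\le19/Q$ and (3), we obtain
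$$\frac19\le\frac{\rho\lambda}{\theta'}\le\frac19+2q\rho\lambda=O(D).\tag{4}$$

**Third step: buckets.** Let $\delta=\theta'q/Q\le\theta'$. Put $(i,j)$ in the bucket numbered
$$z=\lfloor\beta_j'/\delta\rfloor-\lfloor\alpha'_i/\delta\rfloor .$$
By (3) and (4), both integer parts are $O(\sigma Q+QD)=O(\sigma Q)$ in absolute value. Three convolutions of length $O(\sigma Q)$ therefore give, for all buckets at once, the sums
$$\sum u_iv_j\qquad\text{and}\qquad\sum u_iv_j(\beta_j-\alpha_i).\tag{5}$$

We claim that any one bucket can be listed in time $\widetilde O(D)$. Its points satisfy $|f'-z\delta|<\delta$, so they lie on lines with $|\theta'k-z\delta|<\delta+4\rho\lambda$. By the lower bound in (4), there are $O(\rho\lambda/\theta')$ such lines. On each of them, the points with $|f'-z\delta|<\delta$ are consecutive and number at most $1+2\delta/\rho$. We find them by binary search and keep those in the bucket. The number of lines and points examined is
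$$O\Bigl(\frac{\rho\lambda}{\theta'}\Bigl(1+\frac\delta\rho\Bigr)\Bigr)=O\Bigl(D+\frac{q\lambda}{Q}\Bigr)=O(D),$$
which proves the claim.

On bucket $z$, the values of $f$ lie in the open interval between $\Psi((z-1)\delta)$ and $\Psi((z+1)\delta)$. If this interval contains no $\gamma_l$, then $H$ is affine on it, and (5) gives the contribution of the bucket. Otherwise we list the bucket and sum directly.

Each $\gamma_l$ lies in at most two of these intervals, so we list $O(\min(m,\sigma Q))$ buckets. Since $\min(m,\sigma Q)\,D\le\sigma Q+m\sigma/(rQ)$, the bound (2) follows. ∎

For $p=2$ we have $\kappa(x,y)=2xy$, and Lemma 3 suffices. The next lemma covers the other exponents.

**Lemma 4.** *In the setting of Lemma 3, let $(x_i)$ and $(y_j)$ be positive monotone sequences. Then $\sum_{i,j}\kappa(x_i,y_j)H(\beta_j-\alpha_i)$ can be found to $B^{O(1)}$ binary places within the same time bound.*

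*Proof.* Lemma 3 handles the terms $x_i^p$ and $y_j^p$ after rounding them. For $|x_i-y_j|^p$, apply Lemma 2 to $(x_i)$ and $(y_j)$. Flat boxes contribute nothing. In a separated box, let $x_*,y_*$ be the midpoints of the two intervals. Then
$$|x-y|^p=|x_*-y_*|^p\sum_{k\ge0}\binom pk\left(\frac{(x-x_*)-(y-y_*)}{x_*-y_*}\right)^k,$$
and the fraction has absolute value at most $1/2$. Truncating after $B^{O(1)}$ terms, expanding and rounding expresses $|x_i-y_j|^p$, to the required precision, as a sum of $B^{O(1)}$ products $u_iv_j$. Apply Lemma 3 to each product in each box. ∎

#### 3.2.2 From slices to convex sequences

*Proof of Theorem 2.* Number the bars of $\mu$ by decreasing length, $x_1\ge x_2\ge\cdots$. **Since $\mu$ is normalized, the weights increase:** $w_1\le w_2\le\cdots$. Do the same for $\nu$, with lengths $y_j$ and weights $w'_j$.

At time $t$, lay the living bars of $\mu$ end to end on $[0,\infty)$ in this order. Bar $i$ occupies a half-open interval $M_i(t)$ of length $w_i$, on which $F_\mu^{-1}(t,\cdot)=x_i$. Set $M_i(t)=\emptyset$ if the bar is not alive, and define $M'_j(t)$ likewise. By (1),
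$$S_p=\sum_ix_i^p+\sum_jy_j^p-\sum_{i,j}\kappa(x_i,y_j)\int_{\mathbb R}|M_i(t)\cap M_j'(t)|\,dt.\tag{6}$$

We must compute the double sum. With the numbering fixed, regard it as a function of the births, deaths, lengths and weights, taken as independent variables. It is Lipschitz near the input, with constant $2^{O(B)}$. We may therefore round all these numbers down to multiples of $2^{-CB}$, for a large constant $C$. This preserves monotonicity and keeps $x_iw_i$ and $y_jw'_j$ in $[1/2,1]$.

Sort the $2N$ births and deaths, breaking ties arbitrarily. They cut time into *steps*, possibly of duration zero, and consecutive steps differ by one bar. Let $g=\lceil\sqrt N\rceil$. We may assume $g\ge64$.

Split each diagram into $O(B)$ *classes*, according to the dyadic interval $[2^a,2^{a+1})$ containing the weight. Each class is an interval of indices. It suffices to sum in (6) over one class of $\mu$ and one class of $\nu$. After exchanging the diagrams if necessary and changing the unit of mass, their weights lie in $[R,2R)$ and $[1,2)$ respectively, with $R\ge1$. At every step, the class of $\nu$ occupies an interval of length at most $2N$.

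**First case: $R>\sqrt g$.** At each step, at most $2N/R+2=O(N^{3/4})$ bars of the class of $\mu$ meet that interval. Also $x_i/y_j\le4/R\le1/2$. The binomial series for $(1-x_i/y_j)^p$ thus reduces $\kappa(x_i,y_j)$ to a sum of $O(B)$ products $u_iv_j$.

For each product, set $v_j=0$ outside the class. Maintain binary trees holding the partial sums of $w_i$, $w'_j$ and $w'_jv_j$ over the living bars. They allow us to find each relevant $i$, and to evaluate $\sum_jv_j|M_i(t)\cap M_j'(t)|$, in time $\widetilde O(1)$. The total over all steps is $\widetilde O(N^{7/4})$.

**Second case: $R\le\sqrt g$.** Group the steps into $O(g)$ *epochs* of at most $g$ consecutive steps. We show that an epoch costs $\widetilde O(g^{5/2})$, which gives the total $\widetilde O(g^{7/2})=\widetilde O(N^{7/4})$.

Fix an epoch. Call a bar *permanent* if it is alive at all its steps, and *transient* if it is alive at some but not all. Ignore the other bars. There are at most $g$ transient bars.

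*Chunks.* Cut each of the two classes into *chunks* of consecutive bars. A transient bar is a chunk by itself. The runs of permanent bars between them are cut greedily, subject to two conditions:

1. the largest weight in a chunk is at most $1+1/g$ times the smallest;
2. the total weight of a chunk is at most $4g$.

Within a class the weights are monotone and vary by a factor less than $2$, so the first condition causes $O(g)$ cuts. A chunk ended by the second condition weighs more than $4g-2R\ge2g$. Thus all but $O(g)$ chunks are permanent and weigh at least $2g$. In particular, the class of $\nu$ has $O(g)$ chunks and that of $\mu$ has $O(Rg)$.

At each step a living chunk occupies an interval, in which the relative positions of its bars are fixed. Call a pair of chunks, one from each class, *active* at a step if their intervals meet. The starting point of each class is maintained by a counter. Merging the two lists of intervals then finds the active pairs and their positions in time $\widetilde O(Rg)$ per step, hence $\widetilde O(g^{5/2})$ per epoch.

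*Counting pairs.* For a pair $P$ that is active at some step, let $m_P$ be the number of such steps, and let $\sigma_P\le8g$ be the total weight of its two chunks. We claim that
$$\sum_Pm_P=O(g^2),\qquad\sum_P\sigma_P=O(Rg^2).\tag{7}$$

Define the *anchor* $A(I)$ of a chunk $I$ as the total weight of the permanent bars preceding it in its diagram, in all classes. By monotonicity, each transient bar preceding $I$ weighs less than $2R$. The interval occupied by $I$ therefore always starts in $[A(I),A(I)+2Rg]$. It follows that the anchors of an active pair differ by at most $6Rg$.

The anchors of the chunks of $\nu$ lie in an interval of length $2N$. So the chunks of $\mu$ that are ever active have anchors in an interval of length $O(g^2)$. Among them, only $O(g)$ can be permanent and weigh at least $2g$. Hence only $O(g)$ chunks of either diagram are ever active. Two families of $O(g)$ disjoint intervals have $O(g)$ intersecting pairs, which gives the first bound in (7).

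For the second bound, fix a chunk. Its permanent partners have anchors in an interval of length $12Rg$, so they weigh at most $12Rg+4g$ in total. Its transient partners weigh at most $2Rg$ in total. Summing over the $O(g)$ chunks that are ever active proves the claim.

*One pair.* Fix $P=(I,J)$. At its $l$-th active step, of duration $\tau_l$, write
$$M_i=o_l+[\alpha_i^-,\alpha_i^+),\qquad M_j'=o_l'+[\beta_j^-,\beta_j^+)\qquad(i\in I,\ j\in J),$$
where $\alpha_i^\pm$ and $\beta_j^\pm$ do not depend on $l$. Let $H(y)=\frac12\sum_l\tau_l\,|y-(o_l-o'_l)|$. The formula for the length of the intersection of two intervals gives
$$\int_{\text{epoch}}|M_i\cap M_j'|\,dt=H(\beta_j^+-\alpha_i^-)+H(\beta_j^--\alpha_i^+)-H(\beta_j^+-\alpha_i^+)-H(\beta_j^--\alpha_i^-).$$

The gaps of $\alpha^\pm$ and $\beta^\pm$ are weights of consecutive bars in a chunk. They are therefore nondecreasing and vary by a factor at most $1+1/g$. Divide all masses by the smallest weight in $I\cup J$, and exchange the roles of the chunks if that weight occurs in $I$. The hypotheses of Lemma 3 now hold, with $\max(1,R/2)\le r\le2R$ and $rn+n'\le\sigma_P$.

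Preparing $H$ and applying Lemma 4 four times gives the contribution of $P$ in time
$$\widetilde O\bigl(m_P+\sigma_P\sqrt g/R+m_P\sigma_P/\sqrt g\bigr).$$
By (7) and $\sigma_P\le8g$, these bounds sum to $\widetilde O(g^{5/2})$.

The whole algorithm makes $N^{O(1)}B^{O(1)}$ approximations, and all changes of scale are by factors $2^{O(B)}$. Working to $B^{O(1)}$ binary places thus gives the required accuracy. ∎

## 4 Obstructions to faster algorithms

### 4.1 The exponent $3/2$

**Theorem 3.** *Fix a rational $p\ge1$. Exact 4-Path reduces in time $\widetilde O(n^2)$ to four computations of $S_p$ between normalized diagrams, with $N=O(n^2)$ and $B=O(\log n)$. The same holds for $\widehat S_1$.*

Thus an exponent $3/2-\varepsilon$ for any of these distances gives the exponent $3-2\varepsilon$ for Exact 4-Path and Exact Triangle.

The proof detects equal cumulated masses by adding one long bar. Let $K$ be the measure on $[0,\infty)^2$ with $K([0,x]\times[0,y])=\kappa(x,y)$. For $p>1$, it has density $p(p-1)|s-s'|^{p-2}$. For $p=1$, it is twice the image of Lebesgue measure under $s\mapsto(s,s)$. For an interval $E\subset[0,h]$,
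$$K(E\times E)=2|E|^p,\qquad K(E\times[0,h])\le2ph^{p-1}|E|.\tag{8}$$

**Lemma 5.** *Let $\zeta=(b,d)$ be a bar of length $L$ and weight $\eta$, and set*
$$\Delta=S_p(\mu+\zeta,\nu)+S_p(\mu,\nu+\zeta)-S_p(\mu+\zeta,\nu+\zeta)-S_p(\mu,\nu).$$
*Then*
$$\Delta=\int_b^d\iint_{[0,L]^2}\bigl(\eta-|F_\mu(t,s)-F_\nu(t,s')|\bigr)_+\,dK(s,s')\,dt .$$

*Proof.* Fubini's theorem gives the classical identity (compare Cambanis et al., 1976)
$$\int_0^\infty\kappa\bigl(F_\mu^{-1}(t,m),F_\nu^{-1}(t,m)\bigr)\,dm=\iint\min\bigl(F_\mu(t,s),F_\nu(t,s')\bigr)\,dK(s,s').$$
The contributions of $x^p$ and $y^p$ in (1) are additive over bars, so they cancel in $\Delta$. Adding $\zeta$ increases $F$ by $\eta$ on $[b,d)\times[0,L)$. Outside the stated domain of integration, the four minima cancel in pairs. Inside it, we use
$$\min(u+\eta,v+\eta)+\min(u,v)-\min(u+\eta,v)-\min(u,v+\eta)=(\eta-|u-v|)_+ .\qquad∎$$

*Proof of Theorem 3.* Let $T=n^2$. With indices starting at $0$, define a $T\times T$ matrix by
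$$M(jn+i,\,kn+l)=U_{ij}+V_{jk}+W_{kl}.$$
We must decide whether it has a zero entry. Extend $M$ by zero and set, for $0\le x,y<T$,
$$c(x,y)=M(x,y)-M(x-1,y)-M(x,y+1)+M(x-1,y+1).$$
Then $M(x,y)=\sum_{x'\le x,\,y'\ge y}c(x',y')$. Moreover, $c(x,y)=0$ unless $x=0$, or $y=T-1$, or $n$ divides both $x$ and $y+1$. So there are at most $3T$ nonzero values, and we can list them in time $\widetilde O(T)$.

Let $C=1+\sum|c(x,y)|$, and let $\eta=1/L$, where $L=n^{O(1)}$ is a sufficiently large integer. For each nonzero $c(x,y)$, create two bars born at time $x$:

- in $\mu$, a bar of length $\ell=T+y+1$;
- in $\nu$, a bar of length $\ell'$, where $1/\ell'=1/\ell-\eta\,c(x,y)$.

Their weights differ by $\eta\,c(x,y)$, and their lengths differ by at most $\xi=8\eta CT^2<1/2$. Add to both diagrams bars born at $0$ with lengths $T+1,\dots,h$, where $h=2T+1$. None of these bars dies before time $T$. Finally, let $\zeta=(T-L,T)$, whose normalized weight is $\eta$.

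Let $E_0=(0,T+1)$ and $E_y=(T+y,T+y+1)$ for $1\le y\le T$. Let $Z$ be the closed $\xi$-neighbourhood of $\{T+1,\dots,2T\}$. Take $t\in(x,x+1)$ with $0\le x<T$, and take $s\in E_y\setminus Z$ and $s'\in E_{y'}\setminus Z$.

- If $y=y'$, then $F_\mu(t,s)-F_\nu(t,s')=\eta M(x,y)$. The integrand of Lemma 5 is $\eta$ when $M(x,y)=0$, and zero otherwise.
- If $y\ne y'$, one of the common bars has its length between $s$ and $s'$. Hence $|F_\mu(t,s)-F_\nu(t,s')|\ge1/h-\eta C\ge\eta$, and the integrand vanishes.

If exactly one of $s,s'$ exceeds $h$, then one value of $F$ is zero and the other is at least $1/h$, so the integrand vanishes. If both exceed $h$, or if $t<0$, it equals $\eta$. These last statements need no exceptional set.

Using (8), and recalling that $M(x,T)=0$, we obtain
$$\frac\Delta\eta=2(L-T)L^p+2T(L-h)^p+2T+\sum_{\substack{0\le x,y<T\\M(x,y)=0}}2|E_y|^p+\mathrm{err}.$$
The error comes from $(Z\times[0,h])\cup([0,h]\times Z)$, so $|\mathrm{err}|\le8pT^2h^{p-1}\xi\le1/4$ for large $L$. The first three terms are known. The sum is zero if there is no zero entry, and at least $2$ otherwise. Four values of $S_p$, with $B=O(\log n)$, therefore decide the instance.

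For $\widehat S_1$, give $\mu$ the bar $(x,T+y+1)$ for each nonzero $c(x,y)$. Give $\nu$ the bar with the same birth whose normalized weight is smaller by $\eta\,c(x,y)$. The deaths again differ by at most $\xi$. Take $\zeta=(-L/2,L/2)$, and define $\Delta$ using $\widehat S_1$. If $G$ is the signed sum of squares in Lemma 1, then $\Delta=\frac12\iint_{\zeta\times\zeta}(\eta-|G|)_+$.

Outside a set of area $O(T^2\xi)$, the symmetric function $G$ vanishes off $(0,2T)^2$ and satisfies
$$G(u,v)=\eta\,M\bigl(\min(\lfloor u\rfloor,T-1),\ \max(\lfloor v\rfloor-T,0)\bigr)\qquad(0<u<v<2T).$$
Thus $2\Delta/\eta-(L^2-4T^2)$ is within $O(T^2\xi)$ of a number that is zero if $M$ has no zero entry, and at least $2$ otherwise. ∎

### 4.2 Other weights and other slices

The proof of Theorem 2 relies on the weights being monotone in the lengths. Without this property, the problem contains 3SUM. A similar phenomenon is known for run-length encoded strings (Chen et al., 2009).

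**Proposition 1.** *For $p>1$, 3SUM reduces in time $\widetilde O(n)$ to four computations of $S_p$ between weighted diagrams, with $N=O(n)$ and $B=O(\log n)$.*

*Proof.* Sort the three sets increasingly and put $\alpha_0=\beta_0=\gamma_0=0$. For $1\le i\le n$, place the bar $(0,2n+1-i)$ in $\mu$ with weight $\alpha_i-\alpha_{i-1}$, and in $\nu$ with weight $\beta_i-\beta_{i-1}$. For $1\le k\le n$, add to $\mu$ a bar born at $k-1$, of length $3n$ and weight $\gamma_k-\gamma_{k-1}$. Let $\zeta=(-n,n)$, with weight $1$.

For $t\in(k-1,k)$, the values of $F_\mu(t,\cdot)$ on $(0,2n)$ are the numbers $\alpha_i+\gamma_k$, and those of $F_\nu(t,\cdot)$ are the numbers $\beta_j$, with $1\le i,j\le n$. Each is taken on an interval of length at least $1$. By Lemma 5, the quantity $\Delta-2n(2n)^p$ vanishes if there is no solution. Otherwise it is at least the $K$-measure of a unit square in $[0,2n]^2$, which is at least $c_p/n$ for a constant $c_p>0$. ∎

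We end with the Sliced Wasserstein distance. By the distribution function formula for $W_1$ on a line, $\mathrm{SW}(\mu,\nu)$ is a constant multiple of $\int|\chi(\Lambda^+)|\,d\Lambda$. Here the diagrams carry unit masses, $\chi$ is $\mu-\nu$ minus its orthogonal projection onto the diagonal, $\Lambda^+$ is a half-plane bounded by the line $\Lambda$, and $d\Lambda$ is the motion-invariant measure on lines.

**Proposition 2.** *Let $P_1,P_2,P_3\subset\{1,\dots,A\}^2$ be disjoint sets of $n$ points, with $A=n^{O(1)}$. Nine computations of $\mathrm{SW}$, with $N=O(n)$ and $B=O(\log n)$, decide whether some nonvertical line meets all three sets. In particular, they solve 3SUM.*

*Proof.* Use the coordinates $((b+d)/2,(d-b)/2)$, in which the diagonal is the horizontal axis. Extend each point upwards to a vertical segment of length $\xi=1/(4A)$. Let $n_k(\Lambda)$ be the number of segments from $P_k$ crossed by $\Lambda$.

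Given $\epsilon\in\{-1,0,1\}^3$, build two diagrams as follows. If $\epsilon_k=1$, put the upper ends of the segments from $P_k$ in $\mu$ and their lower ends in $\nu$. If $\epsilon_k=-1$, do the reverse, and if $\epsilon_k=0$, omit them. The projections onto the diagonal cancel, so one value of $\mathrm{SW}$ gives $\int|\sum_k\epsilon_kn_k|\,d\Lambda$.

For $x,y,z\ge0$, let
$$\phi(x,y,z)=|x+y-z|+z-|x-z|-|y-z|=2\bigl[\min(x,z)+\min(y,z)-\min(x+y,z)\bigr].$$
This function is nonnegative, vanishes when $xyz=0$, and equals $2z$ when $z$ is the smallest argument. Sum it over the cyclic permutations of $(n_1,n_2,n_3)$. The result is at least $2$ on the lines crossing a segment from each set, and zero on the others. Its integral is a linear combination of nine values of $\mathrm{SW}$.

Suppose a nonvertical line crosses a segment from each set. Their lower ends $z_1,z_2,z_3$ have distinct abscissas and satisfy $|\det(z_2-z_1,z_3-z_1)|\le2A\xi<1$. The determinant is an integer, so these points lie on a nonvertical line.

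Conversely, suppose such collinear points exist. The line through the midpoints of their segments has slope at most $A$ in absolute value. It still crosses the three segments when its slope and intercept change by at most $\xi/(8A)$. The integral is therefore at least $n^{-O(1)}$ in this case, and zero otherwise.

For 3SUM, take $P_1=\{(1,2\alpha_i)\}$, $P_2=\{(2,\beta_j)\}$ and $P_3=\{(3,2\gamma_k)\}$, as in Gajentaan and Overmars (1995). ∎

## 5 Conclusion

The Sliced Figalli–Gigli distance can be computed in truly subquadratic time for every rational exponent. For $p>1$, the unequal masses created by the renormalization could have made it as hard as 3SUM. Our algorithm avoids this because mass decreases with persistence, which makes the cumulated masses convex.

We have not proved that our exponents are optimal. For $p=1$, Theorem 3 shows that any polynomial improvement would also improve the cubic algorithm for Exact 4-Path. For $p>1$, a gap remains between $3/2$ and $7/4$. We have not treated the continuous variant for $p>1$: there the order of the atoms changes with time, and convexity is lost. Finally, the algorithm of Theorem 1 uses only merging and binary search, whereas that of Theorem 2 carries many logarithmic factors, and its practical value remains to be tested.
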